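\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat{G}}

\begin{document}

\title{On the best dictionary for empirical risk minimization\\ in linear aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
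Saumard showed that the small-ball constants of the classical functional bases degenerate with the dimension. We determine how much can be gained by choosing the dictionary freely, when the design is uniform on the circle and the target lies in a weighted Wiener ball of smoothness $\nu$. In the first part, we find the exact order of the trade-off between approximation error and small-ball constants. In the second part, we show that the obstruction also affects the deviations of empirical risk minimization (ERM) itself. With Gaussian noise and $1\le x\le cn$, the smallest squared error that a dictionary can guarantee for all empirical risk minimizers, with probability $1-e^{-x}$, is of order
\[
n^{-2\nu/(2\nu+1)}+(x/n)^{\min\{1,\,\nu+1/2\}}.
\]
The sub-Gaussian term $x/n$ is thus attainable on this whole range if and only if $\nu\ge1/2$. When $\nu<1/2$, $x=o(n)$ and the second term dominates, we obtain the exact asymptotic constant, in terms of the first Dirichlet eigenvalue of a fractional Laplacian. It is attained by a high-frequency perturbation of the Fourier dictionary.

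\medskip\noindent
Keywords: empirical risk minimization, linear aggregation, small-ball condition, large deviations, fractional Faber--Krahn inequality.
\end{abstract}

\section{Introduction}

Let $X$ be uniformly distributed on the circle $\T=\R/\Z$ and let
\begin{equation}\label{eq:model}
Y=s_*(X)+\sigma\varepsilon ,
\end{equation}
where $s_*\in L_2(\T)$, $\sigma>0$ and the noise $\varepsilon$ is centered and independent of $X$. Unless otherwise stated, $\varepsilon$ is standard Gaussian. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and write $P_n$ for the empirical mean.

A \emph{model} is the linear span $m\neq\{0\}$ of a finite dictionary in $L_2(\T)$. Linear aggregation by empirical risk minimization (ERM) returns
\begin{equation}\label{eq:erm}
\hat s_m\in\arg\min_{s\in m}\sum_{i=1}^n\bigl(Y_i-s(X_i)\bigr)^2 .
\end{equation}
If $s_m$ is the orthogonal projection of $s_*$ onto $m$, then
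\begin{equation}\label{eq:pyth}
\|\hat s_m-s_*\|_2^2=\|s_*-s_m\|_2^2+\|\hat s_m-s_m\|_2^2 .
\end{equation}
The last term is the \emph{excess risk}. In dimension $D$ its benchmark order is $D/n$ \cite{Tsy03}, and $(D+x)/n$ if the bound is to hold with probability $1-e^{-x}$.

Lecu\'e and Mendelson \cite{LM16} obtained the order $D/n$ under the small-ball condition of \cite{Men15}, provided its constants do not depend on $D$. Saumard \cite{Sau18} showed that this proviso fails for histograms, piecewise polynomials, wavelets and the Fourier basis. He then recovered the order $D/n$ for the Fourier dictionary in two settings. For bounded data, he proved that the excess risk concentrates, with polynomially small failure probability, when $(\ln n)^2\lesssim D\lesssim\sqrt n/\ln n$. For square integrable noise, he treated targets in a weighted Wiener class of order $\nu>1/2$.

Much is now known for a \emph{given} dictionary. At polynomial confidence, matrix concentration yields the order $D/n$ for bounded orthonormal systems up to $D\asymp n/\ln n$ \cite{CDL13,HKZ14}. Mourtada \cite{Mou22} computed the minimax expected excess risk and related it to small-ball estimates. Closest to our subject, El Hanchi, Maddison and Erdogdu \cite{EME24} proved that ERM is exactly minimax for the quantiles of the excess risk when $s_*\in m$ and the noise is Gaussian. They expressed these quantiles through the empirical Gram matrix and gave sufficient conditions for the order $(D+x)/n$. The negative results of \cite{LM16,VZ23} rest on specially chosen bad distributions of the features.

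In nonparametric regression, however, the dictionary is chosen by the statistician. The examples of \cite{Sau18} therefore raise a question that, to our knowledge, has not been studied. Is the defect particular to the classical bases, or is it shared by every dictionary that approximates well? We answer it by optimizing over \emph{all} models, of all dimensions, for targets in the weighted Wiener balls.

In Section \ref{sec:sb} we prove that a model with approximation error $\eta$ has small-ball constants satisfying $\beta_0\kappa_0^2\lesssim\eta^{2/(2\nu+1)}$, and that this order is attained. The classical bases can thus be improved by a power of the dimension, but no dictionary makes the bound of \cite{LM16} deliver the usual rate $n^{-2\nu/(2\nu+1)}$.

In Section \ref{sec:dev} we pass from the method of proof to the estimator. For any model with approximation error $O(D^{-\nu})$, an excess risk $O(D/n)$ with probability $1-e^{-D}$ requires $D=O(\sqrt n)$, even for bounded data. Our main result gives, for Gaussian noise, the best error of ERM over all dictionaries at each confidence level $1-e^{-x}$, $1\le x\le cn$. It has a phase transition at $\nu=1/2$. Below this value no dictionary has sub-Gaussian deviations, and we compute the price exactly, constant included, in the range where the deviation term dominates and $x=o(n)$.

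Sections \ref{sec:proofs2} and \ref{sec:proofs3} contain the proofs. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $x$, $D$ or the model.

\section{The small-ball method for arbitrary dictionaries}\label{sec:sb}

\subsection{Approximation forces localization}

Let $\varphi_1=1$, $\varphi_{2k}(t)=\sqrt2\cos(2\pi kt)$ and $\varphi_{2k+1}(t)=\sqrt2\sin(2\pi kt)$. We write $b_j(f)=\langle f,\varphi_j\rangle$, $\hat f(k)=\int_\T f(t)e^{-2\pi ikt}dt$ and $F_D=\Span(\varphi_1,\dots,\varphi_D)$.

\begin{definition}
For $\nu,L>0$ and a model $m$, set
\[
\Lambda_\nu(L)=\Bigl\{f\in L_2(\T):\ \sum_{j\ge1}j^\nu|b_j(f)|\le L\Bigr\},
\qquad
\eta_\nu(m)=\max_{j\ge1}\ j^{-\nu}\dist(\varphi_j,m),
\]
where distances are taken in $L_2(\T)$.
\end{definition}

These are the classes of \cite[Section 3.2]{Sau18}, without the lower bound on the sup-norm imposed there. By convexity, $\sup_{s\in\Lambda_\nu(L)}\dist(s,m)=L\eta_\nu(m)$. We have $\eta_\nu(F_D)=(D+1)^{-\nu}$. No model of dimension $D$ does much better, since $\sum_{j\le2D}\dist(\varphi_j,m)^2\ge D$ gives
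\begin{equation}\label{eq:width}
2^{-1/2}(2D)^{-\nu}\le\eta_\nu(m)\le1 .
\end{equation}

The lower bounds of this paper start from the following fact: a model that approximates well contains a function that is nearly supported on a short arc.

\begin{lemma}\label{lem:loc}
Let $\nu>0$, let $m$ be a model, and let $g\in L_2(\T)$ have norm one and vanish outside an arc of length $a$. There exist an arc $I$ of length $a$ and $f\in m$ with $\|f\|_2=1$ such that
\begin{equation}\label{eq:loc}
\|f\one_{I^c}\|_2^2\le\eta_\nu(m)^2\sum_{k\in\Z}(2|k|+1)^{2\nu}|\hat g(k)|^2 .
\end{equation}
For every $a\in(0,1/2]$, the function $g$ can be chosen so that the sum is at most $C_\nu a^{-2\nu}$.
\end{lemma}

\subsection{The best small-ball constants}

A model satisfies the \emph{small-ball condition} with constants $\kappa_0,\beta_0>0$ if
\begin{equation}\label{eq:sb}
\PP\bigl(|f(X)|\ge\kappa_0\|f\|_2\bigr)\ge\beta_0\qquad\text{for all }f\in m .
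\end{equation}
Theorem A of \cite{LM16} bounds the excess risk, at a fixed confidence level, by a multiple of $V_0D/n$, where $V_0=(\beta_0\kappa_0^2)^{-2}$. It is shown in \cite{Sau18} that $V_0\gtrsim D^2$ for the classical localized bases and $V_0\gtrsim D^{3/2}$ for the Fourier basis.

\begin{theorem}\label{thm:sb}
Let $\nu>0$.
\begin{enumerate}
\item[(i)] If a model $m$, of any dimension, satisfies \eqref{eq:sb}, then
$\beta_0\kappa_0^2\le C_\nu\,\eta_\nu(m)^{2/(2\nu+1)}$.
\item[(ii)] For every $D\ge1$ there is a model of dimension $D$, made of bounded functions, that has $\eta_\nu(m)\le D^{-\nu}$ and satisfies \eqref{eq:sb} with $\kappa_0=\frac1{64}$ and $\beta_0=\frac3{64}D^{-2\nu/(2\nu+1)}$.
\end{enumerate}
\end{theorem}

Among models with $\eta_\nu(m)\lesssim D^{-\nu}$, the least value of $V_0$ is therefore of order $D^{4\nu/(2\nu+1)}$. For $F_D$, part (i) applies with every $\nu$ and gives $\beta_0\kappa_0^2\le C_\delta D^{-1+\delta}$ for all $\delta>0$. So the dictionary of part (ii) improves polynomially on the Fourier basis too.

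\begin{corollary}\label{cor:sb}
Let $\nu>0$. With the infimum taken over all models and all constants for which \eqref{eq:sb} holds,
\[
\inf\Bigl\{\eta_\nu(m)^2+V_0\frac{\dim m}{n}\Bigr\}\asymp n^{-\frac{2\nu(2\nu+1)}{(2\nu+1)^2+4\nu}} .
\]
\end{corollary}

Inserting the bound $V_0D/n$ in \eqref{eq:pyth} cannot give a faster rate than this one. For $\nu=1$, it is $n^{-6/13}$ instead of $n^{-2/3}$.

\section{Optimal deviation bounds over all dictionaries}\label{sec:dev}

Let $\cE_m$ be the supremum of $\|\hat s_m-s_m\|_2^2$ over all minimizers in \eqref{eq:erm}. Thus $\cE_m=+\infty$ when the minimizer is not unique. For a model of trigonometric polynomials with $\dim m\le n$, this has probability zero. For a random variable $W\in[0,+\infty]$, we write
\[
Q_x(W)=\inf\{r:\ \PP(W>r)\le e^{-x}\}.
\]

\subsection{A square-root limit on the dimension}

Our first bound holds for every aggregation procedure, and the noise need not be Gaussian.

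\begin{theorem}\label{thm:any}
Assume that $\varepsilon$ has a density $p$ such that $\sqrt p$ is absolutely continuous and $\mathcal I=4\int((\sqrt p)')^2<\infty$. Let $\nu>0$ and $3\le x\le n$. For every model $m$ and every estimator $\tilde s$,
\[
\sup_{s_*\in m}Q_x\bigl(\|\tilde s-s_*\|_2^2\bigr)\ge
c_\nu\,\frac{\sigma^2}{\mathcal I}\,\frac{(x/n)^{1+2\nu}}{\eta_\nu(m)^2}.
\]
The same lower bound holds for $Q_x(\cE_m)$ when $s_*=0$.
\end{theorem}

Taking $x=D$ gives the following.

\begin{corollary}\label{cor:sqrt}
Under the same noise assumption, let $s_*=0$, $3\le D=\dim m\le n$ and $\eta_\nu(m)\le KD^{-\nu}$. Then
\[
Q_D(\cE_m)\ge\frac{c_\nu}{\mathcal I K^2}\Bigl(\frac{D^2}{n}\Bigr)^{2\nu}\frac{\sigma^2D}{n}.
\]
\end{corollary}

The density $\cos^2(\pi y/2)$ on $[-1,1]$ is allowed, so the corollary applies within the bounded setting of \cite[Section 3.1]{Sau18}. A $\chi^2$ variable with $D$ degrees of freedom is $O(D)$ with probability $1-e^{-D}$. The corollary says that $n\cE_m$ cannot share this property when $D\gg\sqrt n$. For $F_D$ and Gaussian or bounded noise, the property does hold when $D\le\sqrt n/8$, by the standard Lemma \ref{lem:fourier} below. At this confidence level, the range of dimensions in \cite{Sau18} is thus within a logarithm of the largest possible one, for any dictionary with a polynomial approximation rate.

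\subsection{The exact deviations of ERM}

From now on the noise is Gaussian. By \eqref{eq:pyth}, the best squared error that ERM can guarantee on $\Lambda_\nu(L)$ with probability $1-e^{-x}$ is
\[
\cR_n(x)=\inf_m\ \sup_{s_*\in\Lambda_\nu(L)}\Bigl\{\|s_*-s_m\|_2^2+Q_x(\cE_m)\Bigr\}.
\]
The model may depend on $n,x,\nu,L,\sigma$, but not on the sample.

For $0<\nu<1/2$ and $\hat g(\xi)=\int_\R g(t)e^{-2\pi i\xi t}dt$, let
\begin{gather*}
\mu_\nu=\inf\Bigl\{\int_\R|2\xi|^{2\nu}|\hat g(\xi)|^2d\xi:\ \|g\|_{L_2(\R)}=1,\ g=0\text{ outside }(0,1)\Bigr\},\\
A_\nu=\frac{2(2\nu)^{2\nu}}{(2\nu+1)^{2\nu+1}\,\mu_\nu}.
\end{gather*}
Then $\pi^{2\nu}\mu_\nu$ is the first eigenvalue of $(-d^2/dt^2)^\nu$ on $(0,1)$ with zero exterior condition. It is positive because $|\hat g|\le1$ for the admissible $g$.

\begin{theorem}\label{thm:main}
Fix $\nu,L,\sigma>0$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, uniformly in $n$ and $1\le x\le cn$,
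\[
\cR_n(x)\asymp n^{-\frac{2\nu}{2\nu+1}}+\Bigl(\frac xn\Bigr)^{\min\{1,\,\nu+1/2\}} .
\]
\item[(ii)] Let $\nu<1/2$ and $x_n^*=n^{(1+4\nu^2)/(1+2\nu)^2}$. Along any sequence of pairs $(n,x)$ with $x/x_n^*\to\infty$ and $x/n\to0$,
\[
\cR_n(x)=\bigl(2\sqrt{A_\nu}+o(1)\bigr)\,\sigma L\Bigl(\frac xn\Bigr)^{\nu+1/2}.
\]
\end{enumerate}
\end{theorem}

The two terms in (i) are equal at $x=x_n^*$. The loss for $\nu<1/2$ comes from minimizing over a linear space and is not inherent in the estimation problem, as the following standard bound shows.

\begin{proposition}\label{prop:net}
Fix $0<\nu<1/2$ and $L,\sigma>0$. Least squares over a suitable finite subset of $\Lambda_\nu(L)$ gives an estimator $\tilde s$ with $Q_x(\|\tilde s-s_*\|_2^2)\le C(n^{-2\nu/(2\nu+1)}+x/n)$ for all $x>0$ and $s_*\in\Lambda_\nu(L)$.
\end{proposition}

At $x=n^{1/(2\nu+1)}$ this estimator still has the rate $n^{-2\nu/(2\nu+1)}$, whereas
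\[
\cR_n(x)\sim2\sqrt{A_\nu}\,\sigma L\,n^{-\nu}.
\]
The order $n^{-\nu}$ is also what the entropy bound of Birg\'e and Massart \cite{BM93} gives for least squares over a whole H\"older ball of order $\nu<1/2$. Linear sieves are the usual remedy for that slow rate. At this confidence level, none of them beats it. Indeed, a H\"older ball of order $\nu<1$ contains some $\Lambda_\nu(L)$, so our lower bounds apply to it. Our upper bounds are proved for $\Lambda_\nu(L)$ only.

The Fourier dictionary does not attain $\cR_n(x)$ in case (ii). Put $h=x/n$ and fix a small $\delta>0$. If $D\le h^{-1-\delta}$, the squared approximation error of $F_D$ is at least $ch^{2\nu(1+\delta)}\gg h^{\nu+1/2}$. Otherwise Theorem \ref{thm:any}, applied with a large order of smoothness, gives $Q_x(\cE_{F_D})\ge c$ at $s_*=0$. We use instead, for an integer $N>D$, the model $m_{D,N}$ spanned by
\begin{equation}\label{eq:dict}
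\psi_j(t)=\varphi_j(t)+w_j\sqrt2\cos(2\pi N^jt),\qquad w_j=(j/D)^\nu,\qquad1\le j\le D.
\end{equation}
These functions are orthogonal, and bounded by $2$ after normalization. Since $\dist(\varphi_j,m_{D,N})\le w_j$ for $j\le D$, we have $\eta_\nu(m_{D,N})\le D^{-\nu}$. The next theorem says that, for this accuracy, they have asymptotically the smallest deviations.

\begin{theorem}\label{thm:excess}
Fix $0<\nu<1/2$ and $L,\sigma>0$, and write $h=x/n$.
\begin{enumerate}
\item[(i)] If $x\to\infty$ and $h\to0$, then uniformly over all models $m$ and all $s_*\in L_2(\T)$,
\[
Q_x(\cE_m)\ge(1-o(1))\,A_\nu\sigma^2h^{1+2\nu}\eta_\nu(m)^{-2}.
\]
\item[(ii)] Consider a sequence of triples $(n,x,D)$ such that
\begin{equation}\label{eq:regime}
h\to0,\qquad D/n\to0,\qquad Dh\to\infty,\qquad D/n=o\bigl(h^{1+2\nu}D^{2\nu}\bigr).
\end{equation}
If $N$ is large enough, depending on the triple, then
\[
\sup_{s_*\in\Lambda_\nu(L)}Q_x(\cE_{m_{D,N}})\le(1+o(1))\,A_\nu\sigma^2h^{1+2\nu}D^{2\nu}.
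\]
\end{enumerate}
\end{theorem}

The last two conditions in \eqref{eq:regime} say that the bound dominates $x/n$ and $D/n$. The integer $N$ comes from a compactness argument, and we give no estimate of its size.

The constant reflects how a large error is produced. A fraction $2\nu/(2\nu+1)$ of the budget $x$ is spent on emptying an arc of design points. The rest is spent on aligning the noise with a function of the model that is nearly supported on this arc. The main work is to show that no other configuration is cheaper. The perturbation in \eqref{eq:dict} acts like a Sobolev penalty, in line with the known equivalence between input noise and Tikhonov regularization \cite{Bis95}. The smallest eigenvalue of the Gram matrix then behaves like the ground state of a fractional Laplacian among random obstacles. Our use of coarse graining and a Faber--Krahn inequality to bound it is inspired by Donsker and Varadhan \cite{DV75}.

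\section{Proofs related to Section \ref{sec:sb}}\label{sec:proofs2}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Let $\Pi$ be the orthogonal projection onto $m$ and $g_t=g(\cdot-t)$. The functions $t\mapsto b_j(g_t)$ are orthogonal in $L_2(\T)$, with squared norms $|\hat g(\lfloor j/2\rfloor)|^2$. Hence the series $g_t-\Pi g_t=\sum_jb_j(g_t)(\varphi_j-\Pi\varphi_j)$ is orthogonal in $L_2(\T^2)$, and
\[
\int_\T\dist(g_t,m)^2dt=\sum_{j\ge1}|\hat g(\lfloor j/2\rfloor)|^2\dist(\varphi_j,m)^2 .
\]
This is at most the right-hand side of \eqref{eq:loc}, and so is $\dist(g_t,m)^2$ for some $t$. Let $I$ be the arc carrying $g_t$. If $\Pi g_t=0$, the bound is at least one and any unit $f\in m$ works. Otherwise take $f=\Pi g_t/\|\Pi g_t\|_2$. Then
\[
\|f\one_{I^c}\|_2^2\le\|f-\langle f,g_t\rangle g_t\|_2^2=1-\|\Pi g_t\|_2^2=\dist(g_t,m)^2 .
\]

For the last claim, let $g(t)=a^{-1/2}g_0(t/a)$ on $[0,1)$, where $g_0$ is a fixed smooth function of norm one with support in $(0,1)$. For $q=\lceil\nu\rceil$, Parseval's identity gives $\sum_k(2|k|+1)^{2q}|\hat g(k)|^2\le Ca^{-2q}$. We conclude by Jensen's inequality for the probability weights $|\hat g(k)|^2$.
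\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sb}]
(i) Write $\eta=\eta_\nu(m)$ and apply Lemma \ref{lem:loc} with $a=\beta_0/2$. Markov's inequality on $I^c$ gives $\beta_0\le\beta_0/2+C\eta^2\beta_0^{-2\nu}\kappa_0^{-2}$, that is,
\[
(\beta_0\kappa_0^2)^{2\nu+1}\le C\eta^2\kappa_0^{4\nu}.
\]
This proves the claim if $\kappa_0\le2$. Suppose $\kappa_0>2$. Since $\dist(\varphi_1,m)\le\eta$, the projection argument of the previous proof gives a unit $f\in m$ with $\|f-b_1(f)\|_2\le\eta$. As $|b_1(f)|\le1$, we get $\beta_0\le\eta^2/(\kappa_0-1)^2$. Therefore $\beta_0\kappa_0^2\le4\eta^2\le4\eta^{2/(2\nu+1)}$.

(ii) Let $J$ be the power of two with $D^{2\nu/(2\nu+1)}\le J<2D^{2\nu/(2\nu+1)}$, and let $E=[0,1/J)$. Choose $M$ such that $2^M\ge J$ and every unit element of $F_D$ oscillates by at most $1/32$ on intervals of length $2^{-M}$. Let $\rho_k(t)=\pm1$ according to the $k$th binary digit of $t$. Define $m$ as the span of
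\[
f_j=\varphi_j+\one_{\{j>J\}}\,\rho_{M+j}\one_E,\qquad1\le j\le D.
\]
For $J<j\le D$ we have $j^{-\nu}\dist(\varphi_j,m)\le J^{-\nu-1/2}\le D^{-\nu}$. For the other values of $j$ the same bound is immediate. So $\eta_\nu(m)\le D^{-\nu}$.

Let $f=\sum_j\theta_jf_j$ with $\sum_j\theta_j^2=1$. Write $f=g+u+R$, where
\[
g=\sum_{j\le J}\theta_j\varphi_j,\qquad u=\sum_{j>J}\theta_j\varphi_j,\qquad R=\one_E\sum_{j>J}\theta_j\rho_{M+j}.
\]
Then $\|R\|_2\le\|u\|_2$ and $\|f\|_2\le2$. It suffices to show that $p:=\PP(|f(X)|\ge1/32)\ge3/(32J)$. This also shows that the $f_j$ are linearly independent.

Suppose $\|u\|_2\ge1/8$. Conditionally on $X$ lying in a given dyadic interval of length $2^{-M}$ in $E$, the variable $R(X)$ is a Rademacher sum with variance $\|u\|_2^2$ and fourth moment at most $3\|u\|_2^4$. By the Paley--Zygmund inequality, $|R(X)|\ge1/16$ with conditional probability at least $3/16$. By symmetry, for any real $z$, we have $|z+R(X)|\ge1/16$ with conditional probability at least $3/32$. Since $g+u$ is within $1/32$ of a constant on the interval, $p\ge3/(32J)$.

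Suppose $\|u\|_2<1/8$. We have $\|g\|_\infty^2\le2J$, and $|g|\le1/32+|u+R|$ on $\{|f|<1/32\}$. Hence
\[
7/8\le\|g\|_2\le1/32+1/4+\sqrt{2Jp},
\]
which gives $p\ge1/(8J)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sb}]
By Theorem \ref{thm:sb}(i) and \eqref{eq:width}, the quantity to be minimized is at least $\eta^2+c\,\eta^{-4/(2\nu+1)-1/\nu}/n$, where $\eta=\eta_\nu(m)$. By Theorem \ref{thm:sb}(ii), this order is attained at $\eta=D^{-\nu}$ for each $D\geq1$. Balancing the two terms gives the result.
\end{proof}

\section{Proofs related to Section \ref{sec:dev}}\label{sec:proofs3}

The standard inequalities (T1)--(T4) used below are stated in Section \ref{sec:tools}. The symbol $\preceq$ denotes the order on symmetric matrices.

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:any}]
We use Le Cam's two-point method in its high-probability form (see \cite{MVS24}). Let $a=x/(16n)$. Lemma \ref{lem:loc} gives $I$ and $f$ with $\|f\one_{I^c}\|_2^2\le\lambda:=C_\nu\eta_\nu(m)^2a^{-2\nu}$. Set $t^2=8\sigma^2a/(\mathcal I\lambda)$, and let $P_0,P_1$ be the laws of $(X,Y)$ for $s_*=0$ and $s_*=tf$. For every $z$,
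\[
\int\sqrt{p(y)p(y-z)}\,dy=1-\tfrac12\bigl\|\sqrt p-\sqrt{p}(\cdot-z)\bigr\|_{L_2(\R)}^2\ge1-\mathcal Iz^2/8 .
\]
Integrating over $I^c$ with $z=tf(X)/\sigma$ shows that $\int\sqrt{dP_0dP_1}\ge1-2a$. Consequently,
\[
\int\min\bigl(dP_0^{\otimes n},dP_1^{\otimes n}\bigr)\ge\tfrac12(1-2a)^{2n}\ge\tfrac12e^{-x/2}.
\]
Under one of the two laws, $\|\tilde s-s_*\|_2\ge t/2$ thus has probability at least $e^{-x/2}/4>e^{-x}$. This is the first claim. For the second, take for $\tilde s$ the minimizer of least norm in \eqref{eq:erm}, and note that the law of $\cE_m$ is the same for all $s_*\in m$.
\end{proof}

For Gaussian noise we need a sharper bound, valid for every target.

\begin{lemma}\label{lem:gauss}
Let $m$ be a model and $s_*\in L_2(\T)$. Let $I$ be an arc of length $a\in[0,1/2]$, and let $f\in m$ satisfy $\|f\|_2=1$ and $\|f\one_{I^c}\|_2^2\le\lambda$, where $\lambda>0$. For all $y>0$,
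\begin{equation}\label{eq:gauss}
\PP\Bigl(\cE_m\ge\frac{2\sigma^2y(1-a)}{n\lambda}\Bigr)\ge(1-a)^n\,\PP(\chi_1^2\ge2y).
\end{equation}
Moreover, for $1\le x\le n$,
\begin{equation}\label{eq:three}
Q_x(\cE_m)\ge c_\nu\sigma^2\Bigl(\frac{\dim m}n+\frac xn+\frac{(x/n)^{1+2\nu}}{\eta_\nu(m)^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Identify $m$ with $\R^D$ through an orthonormal basis, and let $\hG$ be the empirical Gram matrix. If $\hG$ is singular, then $\cE_m=\infty$. Otherwise, given the design, $\hat s_m-s_m$ is Gaussian with covariance $\sigma^2\hG^{-1}/n$. The variance of $\langle\hat s_m-s_m,f\rangle$ is then at least $\sigma^2/(nP_nf^2)$, by the Cauchy--Schwarz inequality. A shift can only increase the two-sided tails of a centered real Gaussian variable. In both cases,
\[
\PP(\cE_m\ge r\mid X_1,\dots,X_n)\ge F\bigl(nr\,P_nf^2/\sigma^2\bigr),\qquad F(z):=\PP(\chi_1^2\ge z).
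\]
With probability $(1-a)^n$ no $X_i$ lies in $I$. Given this event, $P_nf^2$ has mean at most $\lambda/(1-a)$. Since $F$ is convex and decreasing, Jensen's inequality proves \eqref{eq:gauss}.

From $(z+u)^2\le2z^2+2u^2$ we get $F(z^2)\ge2^{-1/2}e^{-z^2}$. So for $y=x/8$ and $a\le x/(8n)$, the right-hand side of \eqref{eq:gauss} is at least $2^{-1/2}e^{-x/2}>e^{-x}$. The choice $a=0$, $\lambda=1$ gives the second term of \eqref{eq:three}. The choice $a=x/(8n)$, with Lemma \ref{lem:loc}, gives the third.

Finally, $\E\tr\hG=D$, so $\tr\hG\le4D$ with probability at least $3/4$. On this event at least $k=\lceil D/2\rceil$ eigenvalues of $\hG$ are at most $8$. Working in an eigenbasis, we see that given the design, $\cE_m$ is stochastically larger than $\sigma^2\chi_k^2/(8n)$. There is an absolute $c>0$ with $\PP(\chi^2_k\ge ck)\ge1/2$ for all $k$. As $3/8>e^{-1}$, the first term follows.
\end{proof}

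Let now $0<\nu<1/2$, and define
\[
\cD_\R(g)=\int_\R|2\xi|^{2\nu}|\hat g(\xi)|^2d\xi,\qquad\cD_\T(g)=\sum_{k\in\Z}|2k|^{2\nu}|\hat g(k)|^2 .
\]
By Plancherel's identity, both forms equal
\begin{equation}\label{eq:gagliardo}
c_\nu\int_\R\|g(\cdot+y)-g\|_2^2\,|y|^{-1-2\nu}dy,
\end{equation}
with the same $c_\nu$, the norm being that of $L_2(\R)$ or $L_2(\T)$. In particular, they do not increase when $g$ is composed with a $1$-Lipschitz function vanishing at $0$.

\begin{lemma}\label{lem:fk}
Let $0<\nu<1/2$.
\begin{enumerate}
\item[(i)] For $a\in(0,1/2]$, the function $g$ in Lemma \ref{lem:loc} can be chosen so that the sum in \eqref{eq:loc} is at most $\mu_\nu a^{-2\nu}+2$.
\item[(ii)] If $v\in L_2(\T)$ vanishes outside a set of measure at most $a$, then
$\cD_\T(v)\ge(\mu_\nu a^{-2\nu}-C_\nu)\|v\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By scaling and taking absolute values, there is a unit function $g\ge0$ on $\R$, vanishing outside $(0,a)$, with $\cD_\R(g)\le\mu_\nu a^{-2\nu}+1$. Periodization preserves its norm and does not decrease $\langle g(\cdot+y),g\rangle$. By \eqref{eq:gagliardo}, the periodized function has $\cD_\T\le\cD_\R(g)$. It remains to use $(2|k|+1)^{2\nu}\le|2k|^{2\nu}+1$.

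(ii) Symmetric decreasing rearrangement does not increase $\cD_\R$ (see \cite{AL89} and \cite[Theorem A.1]{FS08}). By scaling, $\cD_\R(g)\ge\mu_\nu a^{-2\nu}\|g\|_2^2$ whenever $g\in L_2(\R)$ vanishes outside a set of measure at most $a$. Regard $v$ as a periodic function and apply this to $v_z=v\one_{[z,z+1)}$. We have
\[
\int_0^1\langle v_z(\cdot+y),v_z\rangle_{L_2(\R)}\,dz=(1-|y|)_+\,\langle v(\cdot+y),v\rangle_{L_2(\T)} .
\]
By \eqref{eq:gagliardo}, it follows that
\[
\int_0^1\cD_\R(v_z)\,dz\le\cD_\T(v)+2c_\nu\|v\|_2^2\int_\R\min(1,|y|)\,|y|^{-1-2\nu}dy .
\]
The last integral is finite because $0<\nu<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:excess}(i)]
Fix $\delta\in(0,1)$. By Lemmas \ref{lem:loc} and \ref{lem:fk}(i), we may apply \eqref{eq:gauss} with
\[
a=(1-\delta)\frac{2\nu h}{2\nu+1},\qquad y=(1-\delta)\frac{x}{2\nu+1},\qquad\lambda=\eta_\nu(m)^2(\mu_\nu a^{-2\nu}+2).
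\]
The right-hand side of \eqref{eq:gauss} is $e^{-(1-\delta+o(1))x}$, which eventually exceeds $e^{-x}$. The threshold on the left is $(1+o(1))(1-\delta)^{1+2\nu}A_\nu\sigma^2h^{1+2\nu}\eta_\nu(m)^{-2}$. The $o(1)$ terms do not depend on $m$ or $s_*$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:excess}(ii)}

Throughout this section, $0<\nu<1/2$ and \eqref{eq:regime} holds. Put $\mu=\mu_\nu$ and $\lambda=(Dh)^{-2\nu}$, so that the bound to be proved is $(1+o(1))A_\nu\sigma^2h/\lambda$. By \eqref{eq:regime},
\begin{equation}\label{eq:scales}
\lambda\to0,\qquad\lambda D=o(x),\qquad1/h=\lambda D\,(Dh)^{2\nu-1}=o(x).
\end{equation}
In particular $x\to\infty$. Let $W=\mathrm{diag}(w_1,\dots,w_D)$. Since $\nu<1/2$,
\begin{equation}\label{eq:trace}
\tr W^{-2}=D^{2\nu}\sum_{j\le D}j^{-2\nu}\le\frac D{1-2\nu}.
\end{equation}
Let $\Phi$ be the $n\times D$ matrix $(\varphi_j(X_i))$, let $\hG_0=\Phi^\top\Phi/n$, and let $\ell>0$ be the smallest eigenvalue of $\hG_0+W^2$. The key estimate is the following. It says that, at the exponential scale, the cheapest way to make $\ell$ small is to leave one arc empty.

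\begin{proposition}\label{prop:tail}
For every fixed $a>0$, $\ \PP(\ell\le\mu a^{-2\nu}\lambda)\le e^{-(a-o(1))x}$.
\end{proposition}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{thm:excess}(ii)]
\emph{Step 1: an idealized dictionary.}
Let $\xi_j=\sqrt2\cos(2\pi U_j)$, where $U_1,\dots,U_D$ are independent, uniform on $\T$ and independent of $(X,\varepsilon)$. We first regress $Y$ on the vector $Z=(\varphi_j(X)+w_j\xi_j)_{j\le D}$, using $n$ independent copies. Set
\[
G=\E ZZ^\top=I_D+W^2,\qquad\hG=P_nZZ^\top,\qquad|\theta|_G^2=\theta^\top G\theta .
\]
The population coefficients are $\theta^*_j=b_j/(1+w_j^2)$, where $b_j=b_j(s_*)$. The residual
\[
\zeta=s_*(X)-Z^\top\theta^*=\sum_{j\le D}b_j\frac{w_j^2\varphi_j(X)-w_j\xi_j}{1+w_j^2}+\sum_{j>D}b_j\varphi_j(X)
\]
satisfies $\E\zeta Z=0$ and $|\zeta|\le2\sum_j(j/D)^\nu|b_j|\le2LD^{-\nu}$. When $\hG$ is invertible, the least-squares coefficients satisfy
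\[
\hat\theta-\theta^*=V+B,\qquad V=\sigma\hG^{-1}P_n(\varepsilon Z),\qquad B=\hG^{-1}S,\qquad S=P_n(\zeta Z).
\]

\emph{Step 2: the Gram matrix.}
Let $\Xi$ be the $n\times D$ matrix of the sampled $\xi_j$, so that $n\,\theta^\top\hG\theta=|\Phi\theta+\Xi W\theta|^2$. Let $\Pi$ be the projection of $\R^n$ onto the range of $\Phi$. Apply (T3) conditionally on $\Phi$, and recall that $D+x=o(n)$. On an event $\Omega$ of probability at least $1-4e^{-2x}$, we have $\|\Xi^\top\Xi/n-I_D\|=o(1)$ and $\|\Pi\Xi\|=o(\sqrt n)$, with deterministic bounds. Since $|\langle\Phi\theta,\Xi W\theta\rangle|\le\|\Pi\Xi\|\,|\Phi\theta|\,|W\theta|$, it follows that on $\Omega$,
\[
\hG\succeq(1-o(1))(\hG_0+W^2).
\]
Define $\alpha>0$ by $\ell=\mu\alpha^{-2\nu}\lambda$. We have $G\preceq(1+1/\ell)(\hG_0+W^2)$ and $G\preceq2I_D$. With \eqref{eq:trace}, we obtain on $\Omega$, eventually,
\begin{equation}\label{eq:gram}
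G\preceq\gamma\hG,\qquad W^2\preceq2\hG,\qquad\tr(G\hG^{-1})\le CD,
\qquad\text{where }\gamma=(1+o(1))\Bigl(1+\frac{\alpha^{2\nu}}{\mu\lambda}\Bigr).
\end{equation}

\emph{Step 3: the noise term.}
Given $(X_i)_{i\le n}$ and $\Xi$, the vector $V$ is centered Gaussian with covariance $\sigma^2\hG^{-1}/n$. On $\Omega$, let $\alpha'\ge0$ be the least number such that
\[
|V|_G\le\sigma\sqrt{CD/n}+\sigma\sqrt{2\gamma\alpha'h},
\]
and put $\alpha'=0$ outside $\Omega$. By (T1) and \eqref{eq:gram}, the conditional probability of $\{\alpha'>u\}$ is at most $e^{-ux}$ for all $u\ge0$.

Fix an integer $K\ge2$. If $\alpha+\alpha'>1+2/K$, then either $\alpha\ge1+1/K$, or there is $k\in\{0,\dots,K\}$ with $\alpha\ge k/K$ and $\alpha'>1+(1-k)/K$. By Proposition \ref{prop:tail}, each of these events has probability at most $e^{-(1+1/K-o(1))x}$. Hence
\[
\PP(\alpha+\alpha'>1+2/K)=o(e^{-x}).
\]
The maximum of $2u'u^{2\nu}/\mu$ over $u,u'\ge0$ with $u+u'\le1$ is $A_\nu$. Moreover, $D/n$ and $h$ are $o(h/\lambda)$ by \eqref{eq:scales}. So on $\Omega'=\Omega\cap\{\alpha+\alpha'\le1+2/K\}$,
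\[
|V|_G^2\le\bigl((1+2/K)^{1+2\nu}+o(1)\bigr)A_\nu\sigma^2h/\lambda .
\]

\emph{Step 4: the misspecification term.}
Apply Lemma \ref{lem:mix} with $H=W^2/\lambda$ and $y=2x$. The diagonal entries of $\hG+G$ are at most $10$, so $\tr(H^{-1}(\hG+G))\le C\lambda D=o(x)$. With probability at least $1-e^{-2x}$,
\[
S^\top(\hG+G+H)^{-1}S\le CD^{-2\nu}h .
\]
On $\Omega'$ we have $\alpha\le2$, so \eqref{eq:gram} gives $\hG+G+H\preceq C\hG/\lambda$. When both events hold,
\[
|B|_G^2\le\frac C\lambda\,S^\top\hG^{-1}S\le\frac{CD^{-2\nu}h}{\lambda^2}=Ch^{2\nu}\,\frac h\lambda=o(h/\lambda).
\]
All these estimates are uniform in $s_*\in\Lambda_\nu(L)$. Letting $K\to\infty$ slowly, we find $r=(1+o(1))A_\nu\sigma^2h/\lambda$ such that, eventually, for all $s_*\in\Lambda_\nu(L)$,
\begin{equation}\label{eq:ideal}
\PP\bigl(\hG\text{ is invertible and }|\hat\theta-\theta^*|_G^2<r\bigr)>1-e^{-x}.
\end{equation}

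\emph{Step 5: back to the dictionary \eqref{eq:dict}.}
Fix a triple $(n,x,D)$ for which \eqref{eq:ideal} holds. Suppose that for infinitely many $N$ there is a target $s^N\in\Lambda_\nu(L)$ with $\PP(\cE_{m_{D,N}}>r)>e^{-x}$. The set $\Lambda_\nu(L)$ is compact for the sup-norm. Along a subsequence, $s^N$ therefore converges uniformly to some $s_*\in\Lambda_\nu(L)$.

For each nonzero $(k_0,\dots,k_D)\in\Z^{D+1}$, the integer $\sum_jk_jN^j$ is nonzero for large $N$. By Weyl's criterion, $(X,NX,\dots,N^DX)$ converges in law to the uniform distribution on $\T^{D+1}$. Hence the sample $((\psi_j(X_i))_j,Y_i)_{i\le n}$ converges in law to the idealized sample with target $s_*$. The Gram matrix of the $\psi_j$ in $L_2(\T)$ is $G$. The population coefficients $\langle s^N,\psi_j\rangle/(1+w_j^2)$ converge to $\theta_j^*$.

The event in \eqref{eq:ideal} is an open condition on the sample and on $\theta^*$. By the portmanteau theorem, $\liminf\PP(\cE_{m_{D,N}}<r)>1-e^{-x}$ along the subsequence. This is a contradiction.
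\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
Consider the compact set
\[
\mathcal V=\Bigl\{v\in F_D:\ \|v\|_2^2=h,\ \ \sum_jj^{2\nu}b_j(v)^2\le\mu a^{-2\nu}h^{1-2\nu}\Bigr\}.
\]
Suppose $\ell\le\mu a^{-2\nu}\lambda$, and let $\theta$ be a unit eigenvector for $\ell$. Then $v=\sqrt h\sum_j\theta_j\varphi_j$ satisfies
\begin{equation}\label{eq:bad}
v\in\mathcal V\qquad\text{and}\qquad\sum_{i=1}^nv(X_i)^2\le\mu a^{-2\nu}\lambda x=o(x).
\end{equation}
We bound the probability that such a $v$ exists. Let $\omega(y)=\min(1,y^2)$. This function is $2$-Lipschitz and satisfies $\omega(y+z)\le2\omega(y)+2\omega(z)$. Fix $a'\in(0,a)$.

\emph{Step 1: a single function.}
We claim that there is a fixed $t\ge1$ such that, eventually,
\begin{equation}\label{eq:single}
\E\bigl[1-e^{-t\omega(v(X))}\bigr]\ge a'h\qquad\text{for all }v\in\mathcal V .
\end{equation}
Put $\tau=t^{-1/4}$ and $q=1-e^{-\sqrt t}$, with $t$ so large that $\tau^2a'<q$. By concavity, $1-e^{-t\omega(y)}\ge q\min(1,y^2/\tau^2)$. If \eqref{eq:single} fails for some $v$, then $\E\min(1,v(X)^2/\tau^2)\le a'h/q$. The function $v_0=(|v|-\tau)_+$ then vanishes outside a set of measure at most $a'h/q$, and
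\[
\|v_0\|_2\ge\|v\|_2-\|\min(|v|,\tau)\|_2\ge\sqrt h\,\bigl(1-\tau\sqrt{a'/q}\bigr).
\]
Also $\cD_\T(v_0)\le\cD_\T(v)\le\mu a^{-2\nu}h^{1-2\nu}$. Lemma \ref{lem:fk}(ii) yields
\[
\bigl(\mu(q/a')^{2\nu}-C_\nu h^{2\nu}\bigr)\bigl(1-\tau\sqrt{a'/q}\bigr)^2\le\mu a^{-2\nu}.
\]
Since $a'<a$, this is false when $t$ is large and $h$ is small. This proves \eqref{eq:single}. By Markov's inequality and independence, for all $\delta>0$ and $v\in\mathcal V$,
\begin{equation}\label{eq:chernoff}
\PP\Bigl(\sum_i\omega(v(X_i))\le3\delta x\Bigr)\le e^{3t\delta x}(1-a'h)^n\le e^{-(a'-3t\delta)x}.
\end{equation}

\emph{Step 2: a small net.}
Fix $\delta>0$, put $s=(a+1)/\delta$, and choose $\rho>0$ with $2e^s\rho^2\le1$. Let $\mathcal N$ be a maximal subset of $\mathcal V$ whose points are at mutual $L_2$ distances greater than $\rho\sqrt h$. Take $J=\lceil K/h\rceil$, where the constant $K$ satisfies $\mu(aK)^{-2\nu}\le\rho^2/16$. Each $v\in\mathcal V$ is within $\rho\sqrt h/4$ of its projection onto $F_J$. The projections of the points of $\mathcal N$ are thus $\rho\sqrt h/2$-separated, and they lie in a ball of radius $\sqrt h$. Comparing volumes and using \eqref{eq:scales},
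\[
|\mathcal N|\le(1+4/\rho)^J=e^{o(x)}.
\]

\emph{Step 3: the remainder.}
Let $\mathcal U=\{v'-v:\ v,v'\in\mathcal V,\ \|v'-v\|_2\le\rho\sqrt h\}$ and $T=\sup_{u\in\mathcal U}\sum_i\omega(u(X_i))$. For independent random signs $\epsilon_i$, the Cauchy--Schwarz inequality gives
\[
\E\sup_{u\in\mathcal U}\sum_i\epsilon_iu(X_i)\le2\bigl(\mu a^{-2\nu}h^{1-2\nu}\bigr)^{1/2}\Bigl(n\sum_{j\le D}j^{-2\nu}\Bigr)^{1/2}\le C\sqrt{x\lambda D}=o(x).
\]
Each $u\in\mathcal U$ has $n\E\omega(u(X))\le\rho^2x$. The first part of (T2) shows that $\E T\le2\rho^2x$ eventually. The second part then gives
\[
\PP(T\ge\delta x)\le\exp\bigl(-s\delta x+2e^s\rho^2x\bigr)\le e^{-ax}.
\]

\emph{Step 4: conclusion.}
Suppose that \eqref{eq:bad} holds and $T<\delta x$. Choose $v'\in\mathcal N$ with $\|v'-v\|_2\le\rho\sqrt h$. Eventually,
\[
\sum_i\omega(v'(X_i))\le2\sum_iv(X_i)^2+2T\le3\delta x .
\]
By \eqref{eq:chernoff} and a union bound over $\mathcal N$,
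\[
\PP(\ell\le\mu a^{-2\nu}\lambda)\le e^{-ax}+e^{-(a'-3t\delta-o(1))x}.
\]
The number $t$ does not depend on $\delta$. We let $\delta\to0$ and then $a'\to a$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:net}}

For $\nu\ge1/2$ we need a bound of a well-known type for the Fourier dictionary (compare \cite{HKZ14}).

\begin{lemma}\label{lem:fourier}
Let $s_*\in\Lambda_\nu(L)$, and let $\varepsilon$ be either standard Gaussian or bounded by one. If $x\ge1$ and $16D(x+\ln(3D))\le n$, then $Q_x(\cE_{F_D})\le C(\sigma^2+L^2)(D+x)/n$.
\end{lemma}

\begin{proof}
Let $Z=(\varphi_j(X))_{j\le D}$ and $y=x+\ln3$. By (T4), $\hG_0\succeq I_D/2$ with probability at least $1-e^{-y}$. For Gaussian noise, decompose the error as $V+B$, as in Step 1 of the proof of Theorem \ref{thm:excess}(ii). Here $\zeta=s_*(X)-s_{F_D}(X)$, so $|\zeta|\le\sqrt2L$. By (T1), $|V|^2\le C\sigma^2(D+y)/n$. By Lemma \ref{lem:mix} with $H=I_D$,
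\[
|B|^2\le10\,S^\top(\hG_0+2I_D)^{-1}S\le CL^2(D+y)/n .
\]
Each of these two bounds adds at most $e^{-y}$ to the failure probability. For bounded noise, include $\sigma\varepsilon$ in $\zeta$ and take $V=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $h=x/n$ and $\eta=\eta_\nu(m)$.

(ii) By Theorem \ref{thm:excess}(i), the worst-case error of any model is at least
\[
L^2\eta^2+(1-o(1))A_\nu\sigma^2h^{1+2\nu}\eta^{-2}\ge\bigl(2\sqrt{A_\nu}-o(1)\bigr)\sigma Lh^{\nu+1/2}.
\]
For the converse, choose $D$ with $D^{-2\nu}\sim\sqrt{A_\nu}\,(\sigma/L)h^{\nu+1/2}$. Then $(Dh)^{2\nu}\asymp h^{\nu-1/2}\to\infty$. The assumption $x/x_n^*\to\infty$ means that $h^{\nu+1/2}\gg n^{-2\nu/(2\nu+1)}$, that is, $D^{2\nu+1}=o(n)$. Thus $D/n=o(D^{-2\nu})$. Since $D^{-2\nu}\asymp h^{1+2\nu}D^{2\nu}$, all the conditions in \eqref{eq:regime} hold. Theorem \ref{thm:excess}(ii) gives
\[
\cR_n(x)\le L^2D^{-2\nu}+(1+o(1))A_\nu\sigma^2h^{1+2\nu}D^{2\nu}=\bigl(2\sqrt{A_\nu}+o(1)\bigr)\sigma Lh^{\nu+1/2}.
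\]

(i) By \eqref{eq:three} and \eqref{eq:width}, the worst-case error of any model is at least
\[
c\bigl(\eta^2+\eta^{-1/\nu}/n+h+h^{1+2\nu}\eta^{-2}\bigr)\ge c\bigl(n^{-2\nu/(2\nu+1)}+h+h^{\nu+1/2}\bigr).
\]
This is the lower bound. For the upper bound, note that $1\le x\le cn$ forces $n\ge1/c$, so we may assume that $n$ is large.

Let $\nu<1/2$. Since (ii) holds along every admissible sequence, there are $K,c_0>0$ such that $\cR_n(x)\le Ch^{\nu+1/2}$ whenever $Kx_n^*\le x\le c_0n$. For smaller $x$ and large $n$, monotonicity gives $\cR_n(x)\le\cR_n(Kx_n^*)\le Cn^{-2\nu/(2\nu+1)}$.

Let $\nu\ge1/2$. Put $r=n^{-2\nu/(2\nu+1)}+h$ and $D=\lfloor r^{-1/(2\nu)}/32\rfloor$. If $c$ is small, then $r\le1$ and $D\ge1$. We have $D\le n/(32x)$ and $D\le n^{1/(2\nu+1)}/32\le\sqrt n/32$, so Lemma \ref{lem:fourier} applies. It gives $\cR_n(x)\le L^2D^{-2\nu}+C(D+x)/n\le Cr$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:net}]
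The class $\Lambda_\nu(L)$ is bounded in the H\"older space of order $\nu$. It therefore contains a sup-norm $\delta$-net $\mathcal G$ with $\ln|\mathcal G|\le C\delta^{-1/\nu}$ \cite{KT59}. Let $g_0\in\mathcal G$ be within $\delta$ of $s_*$. For $g\in\mathcal G$, write $d=g-s_*$ and $d_0=g_0-s_*$. If $g$ is selected, then $P_n[2\sigma\varepsilon(d-d_0)-d^2+d_0^2]\ge0$. By Chernoff's bound with parameter $t=1/(8\sigma^2)$, this event has probability at most
\[
\bigl(\E e^{-td(X)^2/2+3t\delta^2/2}\bigr)^n\le e^{Cn\delta^2-cn\|d\|_2^2},
\]
where we used $|d|\le2\sqrt2L$. Take a union bound over $\mathcal G$, with $\delta=n^{-\nu/(2\nu+1)}$.
\end{proof}

\subsection{Probabilistic tools}\label{sec:tools}

We used the following classical facts.

\begin{enumerate}
\item[(T1)] \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM13}. If $V$ is centered Gaussian with covariance $\Gamma$, then $\PP\bigl(|V|>\sqrt{\tr\Gamma}+\sqrt{2y\|\Gamma\|}\bigr)\le e^{-y}$ for all $y\ge0$.

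\item[(T2)] Let $\mathcal U\subset F_D$ be compact, let $\omega:\R\to[0,1]$ be $2$-Lipschitz with $\omega(0)=0$, and let $T=\sup_{u\in\mathcal U}\sum_i\omega(u(X_i))$. \emph{Symmetrization and contraction} \cite[Section 11.3]{BLM13} give
\[
\E T\le n\sup_{u\in\mathcal U}\E\,\omega(u(X))+4\,\E\sup_{u\in\mathcal U}\sum_i\epsilon_iu(X_i),
\]
for independent random signs $\epsilon_i$. Moreover $T$ is \emph{self-bounding}, so $\ln\E e^{sT}\le(e^s-1)\E T$ for $s\ge0$ \cite[Theorem 6.12]{BLM13}.

\item[(T3)] Let $\Xi$ be an $n\times D$ matrix with independent centered entries of variance one, bounded by $\sqrt2$. Let $\Pi$ be a fixed orthogonal projection of $\R^n$ of rank at most $D$, and let $D+y\le n$. With probability at least $1-4e^{-y}$,
\[
\|\Xi^\top\Xi/n-I_D\|\le C\sqrt{(D+y)/n}\qquad\text{and}\qquad\|\Pi\Xi\|\le C\sqrt{D+y}.
\]
The first bound is \cite[Theorem 4.6.1]{Ver18}. The second follows from Hoeffding's inequality for $u^\top\Xi v$, with $u$ and $v$ in $1/4$-nets of the unit spheres of the range of $\Pi$ and of $\R^D$.

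\item[(T4)] \emph{Matrix Chernoff inequality} \cite{Tro12}. If $\E ZZ^\top=I_D$ and $|Z|^2\le2D$, then $P_nZZ^\top\succeq I_D/2$ with probability at least $1-De^{-n/(16D)}$.
\end{enumerate}

The last tool combines an exponential inequality as in \cite{BT08} with the method of mixtures \cite{PLS09}. We include the proof because $\zeta$ is only uncorrelated with $Z$, and not conditionally centered.

\begin{lemma}\label{lem:mix}
Let $(Z,\zeta)\in\R^D\times\R$ satisfy $\E ZZ^\top=G$, $\E\zeta Z=0$ and $|\zeta|\le b$. For $n$ independent copies, let $\hG=P_nZZ^\top$ and $S=P_n(\zeta Z)$. For every deterministic positive definite $H$ and every $y>0$, with probability at least $1-e^{-y}$,
\[
S^\top(\hG+G+H)^{-1}S\le\frac{b^2}n\Bigl(2y+\tr\bigl(H^{-1}(\hG+G)\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
For all real $z$, $e^{z-z^2/2}\le1+z+z^2/2$. Applying this to $z=\zeta\,\theta^\top Z$ and using independence, we get
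\[
\E\exp\Bigl(n\theta^\top S-\frac{nb^2}2\theta^\top(\hG+G)\theta\Bigr)\le1\qquad\text{for all }\theta\in\R^D.
\]
Integrate in $\theta$ against the centered Gaussian law with covariance $(nb^2H)^{-1}$. This gives
\[
\E\Bigl[\det\bigl(I_D+H^{-1}(\hG+G)\bigr)^{-1/2}\exp\Bigl(\frac n{2b^2}S^\top(\hG+G+H)^{-1}S\Bigr)\Bigr]\le1 .
\]
The logarithm of the determinant is at most $\tr(H^{-1}(\hG+G))$. Markov's inequality completes the proof.
\end{proof}

\end{document}
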